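# Tanimoto Random Features of Optimal Dimension for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features are used to run Thompson sampling on large molecular libraries, but existing error bounds do not say whether the approximate sampler selects the molecules that the exact one would. We determine how many features this takes for the Tanimoto kernel. For any library of $n$ molecules and any training set, $O(\varepsilon^{-2}\log^3 n)$ features preserve every selection probability up to a factor $1\pm\varepsilon$ and an additive $1/\mathrm{poly}(n)$. We prove a matching lower bound. The features are efficiently computable without access to the library, which may therefore be exponentially large. The main tool is a new Gaussian comparison inequality with multiplicative error: a Gaussian orthant probability of size $p$ is stable under any change of covariance that nearly preserves all marginals of dimension about $\log(n/p)$. This inequality makes no non-degeneracy assumption.

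## 1 Introduction

A common way to choose molecules for an experiment is to draw a function from a Gaussian process (GP) posterior and select its maximizer. This is *Thompson sampling*, and repeating it fills a batch (Hernández-Lobato et al., 2017). For molecular fingerprints the usual covariance is the Tanimoto coefficient, in its min-max or dot product form:

$$T_{MM}(x,x')=\frac{\sum_i\min(x_i,x_i')}{\sum_i\max(x_i,x_i')},\qquad T_{DP}(x,x')=\frac{x\cdot x'}{\|x\|^2+\|x'\|^2-x\cdot x'}.$$

Tripp et al. (2023) constructed random features for both kernels and named posterior sampling as their most promising use. In their experiment, approximate and exact Thompson sampling found molecules of similar quality. Their theorems concern the kernel matrix, and there are three obstacles to deducing a guarantee for the selected molecule.

1. **Small probabilities.** A typical molecule is selected with probability $1/n$. An additive error of order $M^{-1/2}$, from $M$ features, says nothing about such events until $M\approx n^2$.
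2. **High rank.** The covariance can be close to the identity, in which case no spectral approximation has rank much below $n$.
3. **Degeneracy.** Close analogues make the covariance nearly singular, so small entrywise errors can change the winner.

We show that about $\log^3 n$ features nevertheless suffice, and that this number is optimal (section 3). The features give an explicit random function that can be evaluated on any molecule separately. They therefore apply to chemical spaces too large to list. The proof rests on a comparison inequality for general Gaussian vectors, which in turn rests on a sharp bound for polyhedra of small Gaussian measure (section 4).

## 2 Background: posterior samples from random features

Let $\mathcal X\subset\mathbb R^d$ be a library of $n\ge2$ non-zero vectors and let $T=T_{DP}$. The kernel is invariant under a common rescaling, so for some $\zeta,\omega\in(0,1]$ we may assume

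$$\zeta\le\|x\|^2\le1,\qquad 1-T(x,x')\ge\omega\qquad\text{for distinct }x,x'\in\mathcal X .$$

This setting includes $T_{MM}$ on count fingerprints with $\|x\|_1\le s$. Writing each count in unary turns $T_{MM}$ into $T_{DP}$ on binary vectors with $\|x\|_1$ non-zero entries (see Tripp, 2026), and we can take $\zeta=1/s$ and $\omega=1/(2s)$.

Suppose that labels have been observed at $z^{(1)},\dots,z^{(N)}\in\mathcal X$ with noise variance $\sigma^2>0$. Let $f$ be a sample from the GP posterior and $\mu$ its mean. The prior mean is arbitrary, so $\mu$ can be any function on $\mathcal X$. Put $\alpha(x)=(T(z,z)+\sigma^2I)^{-1}T(z,x)\in\mathbb R^N$.

Pathwise conditioning (Wilson et al., 2020) converts prior features $\Phi:\mathcal X\to\mathbb R^M$ into posterior features and an approximate sample:

$$\Psi(x)=\Phi(x)-\sum_{i=1}^N\alpha_i(x)\big(\Phi(z^{(i)})+\sigma g^{(i)}\big),\qquad \hat f(x)=\mu(x)+w\cdot\Psi(x).\tag{1}$$

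Here the $g^{(i)}\sim\mathcal N(0,I_M/M)$ are independent. Unless stated otherwise, $w$ is uniform on the sphere of radius $\sqrt M$. The map $\Psi$ is drawn once, and each new sample uses a new $w$. After one linear solve on the training set, computing $\Psi(x)$ from $\Phi(x)$ takes $N$ kernel evaluations and $O(NM)$ further operations.

Let $p(x)$ be the probability that $x$ maximizes $f$. Let $\hat p(x)$ be the probability over $w$, with $\Psi$ fixed, that $x$ maximizes $\hat f$. We seek the guarantee

$$|\hat p(x)-p(x)|\le\varepsilon\,p(x)+\delta\qquad\text{for all }x\in\mathcal X.\tag{2}$$

Entrywise accuracy does not give (2). Take no observations and the one-dimensional count fingerprints $s$ and $s-1$. The hash features of Tripp et al. (2023) coincide on them with probability at least $1-M/s$. The molecule with the slightly lower mean is then never selected, although its true probability is nearly $1/2$.

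## 3 Random features that preserve selection probabilities

### 3.1 The features

We start from the expansion $T=\sum_{r\ge1}t^r$ of Tripp et al. (2023), where $t(x,x')=x\cdot x'/(\|x\|^2+\|x'\|^2)$. Fix a depth $R$ and a width $W$.

For the denominator of $t$ we use a classical rational expansion. Let $\lambda_1,\dots,\lambda_J$ list each of $1,\frac12,\dots,2^{-\lceil\log_2(1/\zeta)\rceil}$ exactly $R$ times, and define

$$\chi_j(a)=\frac{\sqrt{2\lambda_j}}{a+\lambda_j}\prod_{i<j}\frac{a-\lambda_i}{a+\lambda_i},\qquad \psi(x)=x\otimes\chi(\|x\|^2).$$

We then sum the series by Horner's rule, compressing after each multiplication:

$$\phi_0(x)=0\in\mathbb R^W,\qquad \phi_r(x)=G_r\big[\psi(x)\otimes(1\oplus\phi_{r-1}(x))\big],\qquad \Phi(x)=G\,\phi_R(x).\tag{3}$$

The matrices $G_1,\dots,G_R$ have $W$ rows and $\mathcal N(0,1/W)$ entries, and $G$ has $M$ rows and $\mathcal N(0,1/M)$ entries. All entries are independent. The map $\Phi$ is data-oblivious.

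### 3.2 Error bound

A *comparison event* is a set of functions $h:\mathcal X\to\mathbb R$ defined by inequalities $h(x)-h(x')\le b_{x,x'}$ for $x\ne x'$, with $b_{x,x'}\in(-\infty,\infty]$. The event that a given molecule is a maximizer is one example. Our main result is the following.

**Theorem 3.1.** *Let $0<\varepsilon,\delta\le1/2$. There are parameters*

$$M=O\big(\varepsilon^{-2}\log^3(n/\delta)\big),\qquad R=O\Big(\log\frac{n(2+N/\sigma^2)}{\delta\omega}\Big),\qquad W=O\big(R\,\varepsilon^{-2}\log^{10}(n/\delta)\big)$$

*such that, for every $\mu$ and every comparison event $\mathcal E$, with probability at least $1-\delta/n$ over $\Psi$,*

$$\big|\mathbb P_w(\hat f\in\mathcal E)-\mathbb P(f\in\mathcal E)\big|\le\varepsilon\,\mathbb P(f\in\mathcal E)+\delta.$$

*In particular, (2) holds with probability at least $1-\delta$. Computing $\Phi(x)$ takes $O(R^2W^2\log(2/\zeta)\,\mathrm{nnz}(x))=\tilde O(\varepsilon^{-4}\,\mathrm{nnz}(x))$ arithmetic operations.*

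The proof is in Appendix C. The number $M$ does not depend on the training set, the input dimension or the spectrum of the kernel matrix. For the library of all non-zero binary fingerprints of length $d$, with $\delta=4^{-d}$, it is $O(d^3/\varepsilon^2)$.

The theorem also covers procedures that optimize one sample several times, as in Bayesian algorithm execution (Neiswanger et al., 2021). A *query* specifies a subset of $\mathcal X$ and a penalty function, and returns the maximizer of the penalized sample on that subset. Ranked shortlists and greedy diverse selection are sequences of queries.

**Corollary 3.2.** *Fix a deterministic algorithm that accesses the sample through $B$ adaptive queries. With $M=O(\varepsilon^{-2}\log^3(n^B/(\varepsilon\delta)))$, with probability at least $1-\delta$ over $\Psi$, its outputs on $\hat f$ and on $f$ are within total variation distance $\varepsilon$.*

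*Proof.* Ties have probability zero. There are at most $n^B$ sequences of answers, and each is a comparison event. Apply Theorem 3.1 with $\varepsilon\delta n^{-B}$ in place of $\delta$, and sum over the sequences. ∎

### 3.3 A matching lower bound

The dimension cannot be reduced by adapting the features to the library, or by changing the radial law of the weights.

**Theorem 3.3.** *Let $n$ be sufficiently large, $n^{-1/3}\le\varepsilon\le1/4$ and $\delta=n^{-4}$. There is a library of $n$ binary fingerprints for which the following holds with $N=0$. Let $w$ have any rotation-invariant law on $\mathbb R^M$. Let $\Psi:\mathcal X\to\mathbb R^M$ be any random map, independent of $w$, whose law does not depend on $\mu$. If, for each $\mu$, the sample $\mu+w\cdot\Psi$ satisfies (2) with probability at least $1-\delta$, then $M=\Omega(\varepsilon^{-2}\log^3n)$.*

The proof is in Appendix D. In this range the optimal number of features is therefore $\Theta(\varepsilon^{-2}\log^3n)$.

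## 4 A multiplicative Gaussian comparison inequality

If each feature were an exact GP sample, the dimension bound would follow from a sampling theorem of Klartag and Regev (2011); see Lemma C.3. Producing such samples is, however, the problem we are trying to solve. The computable features $\phi_R$ have a weaker property: they preserve the variance of every *sparse* linear combination of posterior values. The next theorem shows that this is enough.

**Theorem 4.1.** *Let $Z\sim\mathcal N(0,\Sigma)$ and $\hat Z\sim\mathcal N(0,\hat\Sigma)$ in $\mathbb R^m$, where either covariance may be singular. Let $0<\delta<1$, let $k\ge\log(m^2/\delta)$ be an integer, and let $0\le\Delta\le1/2$. Suppose that*

$$|a^\top(\hat\Sigma-\Sigma)a|\le\Delta\,a^\top\Sigma a\qquad\text{whenever }\mathrm{nnz}(a)\le2k+3.\tag{4}$$

*Then, for a universal constant $C$ and all $b\in(-\infty,\infty]^m$,*

$$\left|\log\frac{\mathbb P(\hat Z\le b)+\delta}{\mathbb P(Z\le b)+\delta}\right|\le C\,\Delta\,k^2\log^2(em).$$

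The proof, in Appendix B, has two geometric steps. The first bounds how much a Gaussian vector contracts when it is conditioned on a polyhedron.

**Theorem 4.2.** *Let $P\subset\mathbb R^D$ be an intersection of at most $m$ halfspaces, with standard Gaussian measure $p>0$. If $X$ is a standard Gaussian vector conditioned to lie in $P$, then*

$$D-\mathbb E\|X\|^2\le C\log(em)\log(e/p).$$

This order is attained by the orthants $\{x\in\mathbb R^m:\max_jx_j\le b\}$ with $1\le\log(1/p)\le\sqrt m$.

The second step handles thin polyhedra, whose surface area can be far larger than their measure. We show that about $\log(1/p)$ of the facet normals account for all the thin directions (Lemma B.2). Hypothesis (4) controls those directions directly, and Theorem 4.2 controls the rest.

## 5 Related work

Tripp et al. (2023) bound the variance and the spectral error of Tanimoto features. Spectral guarantees, including those of Ahle et al. (2020), need a dimension proportional to the stable rank or statistical dimension, which can be of order $n$. Wilson et al. (2020) bound the Wasserstein error of pathwise samples. Mutný and Krause (2018) and Vakili et al. (2021) prove regret bounds for approximate Thompson sampling. None of these gives (2) with polylogarithmically many features. The recursion (3) is a Gaussian tensor-train sketch of the kind studied by Ahle et al. (2020) and Rakhshan and Rabusseau (2020), and we use it only as a tool.

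Gaussian comparison over rectangles has been studied mainly with additive error (Chernozhukov et al., 2015). Chattopadhyay et al. (2019) combined such bounds with random projections. Fang et al. (2023), whose use of the divergence theorem on polyhedra we follow, allow singular covariances, as do Lopes and Masini (2026). The relative-error results that we know of concern the probability of *leaving* a rectangle (arXiv:2612.19649, arXiv:2612.20356). Thompson sampling requires the small probability of satisfying all the constraints at once.

De et al. (2023, Proposition 69), building on Nazarov (2003), bound the total convex influence of an intersection of $m$ halfspaces containing the origin. In our notation their result gives $D-\mathbb E\|X\|^2=O(p^{-1}\log m)$. Theorem 4.2 replaces $1/p$ by $\log(e/p)$. It can be viewed as a Gaussian counterpart of the satisfiability coding lemma of Paturi et al. (1997). Its proof borrows the use of Stein's identity to count active constraints from shape-restricted regression (Meyer and Woodroofe, 2000).

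## 6 Discussion and conclusion

A Tanimoto GP posterior can be replaced by a linear model with $\Theta(\varepsilon^{-2}\log^3n)$ features while changing each non-negligible selection probability by a factor of only $1\pm\varepsilon$. This holds even when no matrix of that rank is spectrally close to the covariance. Theorem 4.1 is not specific to the Tanimoto kernel and applies to any sketch satisfying (4).

The result has limitations. The output dimension is optimal, but our bound on the internal width $W$ is far too large to guide an implementation, and we report no experiments. The theorem concerns the pathwise posterior (1), and does not cover Bayesian linear regression on $\Phi$. Finally, it provides a function whose maximizer has the right law. Finding that maximizer in an exponentially large library remains a separate problem.

## References

- Ahle, T., Kapralov, M., Knudsen, J., Pagh, R., Velingker, A., Woodruff, D., Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. *SODA*.
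- Alon, N., Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. *FOCS*.
- Chattopadhyay, E., De, A., Servedio, R. (2019). Simple and efficient pseudorandom generators from Gaussian processes. *CCC*.
- Chernozhukov, V., Chetverikov, D., Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*.
- De, A., Nadimpalli, S., Servedio, R. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
- Fang, X., Koike, Y., Liu, S.-H., Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
- Hernández-Lobato, J. M., Requeima, J., Pyzer-Knapp, E., Aspuru-Guzik, A. (2017). Parallel and distributed Thompson sampling for large-scale accelerated exploration of chemical space. *ICML*.
- Klartag, B., Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.
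- Lopes, M., Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- Meyer, M., Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.*
- Mutný, M., Krause, A. (2018). Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- Neiswanger, W., Wang, K. A., Ermon, S. (2021). Bayesian algorithm execution. *ICML*.
- Paturi, R., Pudlák, P., Zane, F. (1997). Satisfiability coding lemma. *FOCS*.
- Rakhshan, B., Rabusseau, G. (2020). Tensorized random projections. *AISTATS*.
- Tripp, A. (2026). fpsketch: GPU-friendly min-max Tanimoto similarity for count fingerprints. arXiv:2612.15163.
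- Tripp, A., Bacallado, S., Singh, S., Hernández-Lobato, J. M. (2023). Tanimoto random features for scalable molecular machine learning. *NeurIPS*.
- Vakili, S., Moss, H., Artemev, A., Dutordoir, V., Picheny, V. (2021). Scalable Thompson sampling using sparse Gaussian process models. *NeurIPS*.
- Wilson, J., Borovitskiy, V., Terenin, A., Mostowsky, P., Deisenroth, M. (2020). Efficiently sampling functions from Gaussian process posteriors. *ICML*.
- *The optimal rate in the high-dimensional central limit theorem for rectangles* (2026). arXiv:2612.19649.
- *Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums* (2026). arXiv:2612.20356.

## Outline of appendices

- Appendix A fixes notation.
- Appendix B proves Theorems 4.2 and 4.1.
- Appendix C proves Theorem 3.1.
- Appendix D proves Theorem 3.3.

## A Notation

The letters $C,c$ denote positive universal constants that may change between lines. We write $\mathrm{nnz}$ for the number of non-zero entries, $\gamma$ for the standard Gaussian measure and $\varphi$ for its density. The symbol $\tilde O$ hides powers of the logarithms appearing in Theorem 3.1.

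In Appendix B, $P=\{x\in\mathbb R^D:v_j\cdot x\le b_j\text{ for all }j\}$ is defined by at most $m$ unit normals $v_j$. We set

$$p=\gamma(P)>0,\qquad L=\log(e/p),\qquad\ell=\log(em).$$

The vector $X$ has law $\gamma$ conditioned on $P$, and $\bar x=\mathbb EX$. For a set $S$ of indices, $V_S$ is the span of $\{v_j\}_{j\in S}$, $Q_S$ is the orthogonal projection onto $V_S$, and $Q_S^\perp=I-Q_S$. Finally, $\|z\|_{(k)}=\max_{|S|\le k}\|Q_Sz\|$.

## B Proofs for section 4

### B.1 Elementary bounds

For $g\sim\gamma$ and a set $A$ of positive measure, Jensen's inequality gives $\exp(u\cdot\mathbb E[g\mid g\in A])\le e^{\|u\|^2/2}/\gamma(A)$ for all $u$. Hence

$$\|\mathbb E[g\mid g\in A]\|^2\le2\log(1/\gamma(A)).\tag{5}$$

The concave function $q\mapsto q\log(e/q)$ lies below its tangent at $e^{-k}$, so

$$q\log(e/q)\le kq+e^{-k}.\tag{6}$$

**Lemma B.1.** *Let $Y$ have density at most $1/p$ with respect to $\gamma$. For any random index set $S$, which may depend on $Y$,*
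$$\mathbb E\|Q_SY\|^2\le4L+4\ell\,\mathbb E|S|.$$

*Proof.* Let $F(y)=\sum_{S'}(\sqrt2m)^{-|S'|}\exp(\|Q_{S'}y\|^2/4)$, summed over all index sets. Since $\int\exp(\|Q_{S'}y\|^2/4)\,d\gamma\le2^{|S'|/2}$, we have $\int F\,d\gamma\le(1+1/m)^m\le e$. Therefore

$$\mathbb E\big[\|Q_SY\|^2/4-\ell|S|\big]\le\mathbb E\log F(Y)\le\log\mathbb EF(Y)\le L.\qquad∎$$

### B.2 Proof of Theorem 4.2

Let $\pi(y)$ be the point of $P$ nearest to $y$, and let $r(y)=y-\pi(y)$. Let $S(y)$ index a basis of the span of the normals that are active at $\pi(y)$. The map $r$ is Lipschitz and piecewise affine, with $r(y)\in V_{S(y)}$ and $\nabla\|r\|^2=2r$. Its Jacobian is $Q_{S(y)}$ almost everywhere, so $\operatorname{div}r(y)=|S(y)|$.

We add noise to $X$, dilate it, and show that projecting back onto $P$ activates only $O(L)$ constraints on average.

**Step 1: adding noise.** Put $\tau^2=1/(2\ell)$ and $\rho=\sqrt{1-\tau^2}\ge1/\sqrt2$. Let $Y=\rho X+\tau\xi$, with $\xi\sim\gamma$ independent of $X$. With respect to $\gamma$, the density of $Y$ is $h/p$, where

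$$h(y)=\mathbb P(\rho y+\tau g\in P)\in(0,1].$$

Let $u(y)=\mathbb E[g\mid\rho y+\tau g\in P]$. Differentiating the Gaussian integral gives $\nabla\log h=(\rho/\tau)u$. By (5) and Jensen's inequality,

$$\mathbb E\|u(Y)\|^2\le2\,\mathbb E\log\frac1{h(Y)}\le2\log\mathbb E\frac1{h(Y)}=2\log\frac1p\le2L.\tag{7}$$

For $s\ge\rho$, define $\mathcal D(s)=\mathbb E\|r(sY)\|^2$ and $\kappa(s)=\mathbb E|S(sY)|$. By convexity $\rho y+\tau u(y)\in P$, so

$$\mathcal D(\rho)\le2\tau^2L=L/\ell.\tag{8}$$

**Step 2: dilating.** Since $r(sY)\in V_{S(sY)}$, Cauchy–Schwarz and Lemma B.1 give

$$\max\big\{|\mathbb E\,Y\cdot r(sY)|,\ |\mathbb E\,X\cdot r(sY)|\big\}\le2\sqrt{\mathcal D(s)}\sqrt{L+\ell\kappa(s)}.\tag{9}$$

Integrate the divergence of $y\mapsto r(sy)$ by parts against the density of $Y$. By (7) and (9),

$$s\,\kappa(s)=\mathbb E\Big[\Big(Y-\frac\rho\tau u(Y)\Big)\cdot r(sY)\Big]\le C\sqrt{\ell\mathcal D(s)}\sqrt{L+\kappa(s)}.$$

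It follows that $\kappa\le C(L+\ell\mathcal D)$. Using (9) again,

$$\mathcal D'(s)=2\,\mathbb E\,Y\cdot r(sY)\le C\big(L+\ell\mathcal D(s)\big).$$

Thus $\log(L+\ell\mathcal D)$ has derivative at most $C\ell$. Let $s_1=(1+\tau^2)/\rho$, so that $s_1-\rho=2\tau^2/\rho\le\sqrt2/\ell$. Together with (8), this gives

$$\mathcal D(s_1)\le CL/\ell,\qquad\kappa(s_1)\le CL.\tag{10}$$

**Step 3: an inward vector field.** For fixed $\xi$, define

$$U(x)=\pi\big(s_1(\rho x+\tau\xi)\big)-x=\tau^2x+s_1\tau\xi-r\big((1+\tau^2)x+s_1\tau\xi\big).$$

Since $x+U(x)\in P$, the outward normal component of $U$ on $\partial P$ is non-positive. The divergence theorem applied to $\varphi U$ gives $\int_P(\operatorname{div}U-x\cdot U)\,d\gamma\le0$. Averaging over $\xi$,

$$\tau^2\big(D-\mathbb E\|X\|^2\big)\le(1+\tau^2)\kappa(s_1)-\mathbb E\,X\cdot r(s_1Y).$$

By (9) and (10) the right side is at most $CL$. As $\tau^{-2}=2\ell$, the theorem follows. ∎

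### B.3 Few normals span the thin directions

For the rest of this appendix the normals are linearly independent. Let $F_j=P\cap\{v_j\cdot x=b_j\}$, and let $A_j=\int_{F_j}\varphi$ be its Gaussian surface area.

**Lemma B.2.** *For each integer $k\ge1$ there is a set $S$ with $|S|\le k$ and*
$$\sum_jA_j\|Q_S^\perp v_j\|\le C\big(k\ell p+me^{-k}\big).$$

*Proof.* Let $c_j=b_j-v_j\cdot\bar x>0$ be the mean slack of constraint $j$. Apply the divergence theorem to $(x-\bar x)\varphi$. By Theorem 4.2, (5) and (6),

$$\sum_jA_jc_j=p\big(D-\mathbb E\|X\|^2+\|\bar x\|^2\big)\le C\ell pL\le C\big(k\ell p+me^{-k}\big).\tag{11}$$

Start from $S=\emptyset$. While $|S|<k$ and $\max_j\|Q_S^\perp v_j\|/c_j>6$, add a maximizing index to $S$. If the process stops with $|S|<k$, then $\|Q_S^\perp v_j\|\le6c_j$ for all $j$, and (11) proves the lemma.

Otherwise $k$ indices were added. For $g\sim\gamma$, consider the Gaussian vector

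$$y=\big((b_j-v_j\cdot g)/c_j\big)_{j\in S}\in\mathbb R^k.$$

By Gram–Schmidt, the square root of its covariance determinant is the product of the $k$ chosen ratios. The first ratio is $1/c_{\min}$, where $c_{\min}=\min_jc_j$, and the others exceed 6. So the density of $y$ is at most $6c_{\min}(6\sqrt{2\pi})^{-k}$.

Conditionally on $g\in P$, the coordinates of $y$ are non-negative and have mean 1. By Markov's inequality, $y$ lies in the simplex $\{y\ge0,\ \sum_jy_j\le2k\}$ with unconditional probability at least $p/2$. This simplex has volume $(2k)^k/k!\le(2e)^k$. Since $2e/(6\sqrt{2\pi})<1/e$, we obtain

$$p\le12\,c_{\min}e^{-k}.$$

Finally, the function $u\mapsto\mathbb P(b_j-v_j\cdot X\ge u)$ is log-concave by Prékopa's theorem. At $0$ it has value 1 and right derivative $-A_j/p$, so it is at most $e^{-uA_j/p}$. Integrating over $u\ge0$ gives $c_j\le p/A_j$. Hence $A_j\le p/c_{\min}\le12e^{-k}$ for every $j$, which proves the lemma in this case too. ∎

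### B.4 First and second moments

**Lemma B.3.** *For every integer $k\ge1$ and every $z\in\mathbb R^D$,*
$$\Big|\int_Pz\cdot x\,d\gamma\Big|\le C\big(k\ell p+me^{-k}\big)\|z\|_{(k+1)}.$$

*Proof.* The divergence theorem gives $p\bar x=-\sum_jA_jv_j$. With $S$ from Lemma B.2,

$$p\,\bar x\cdot z=p\,\bar x\cdot Q_Sz-\sum_jA_j\,(Q_S^\perp v_j)\cdot z.$$

For the first term, $p\|\bar x\|\le2pL\le2(kp+e^{-k})$ by (5) and (6). For the sum, $Q_S^\perp v_j\in V_{S\cup\{j\}}$, so $|(Q_S^\perp v_j)\cdot z|\le\|Q_S^\perp v_j\|\,\|z\|_{(k+1)}$. Now apply Lemma B.2. ∎

**Lemma B.4.** *Let $E$ be symmetric, with $|u^\top Eu|\le\Delta\|u\|^2$ whenever $u$ lies in the span of at most $2k+3$ normals. Let $H=\int_P(xx^\top-I)\,d\gamma$. Then*
$$|\operatorname{Tr}(EH)|\le C\Delta k^2\ell^2\big(p+m^2e^{-k}\big).$$

*Proof.* The divergence theorem gives $H=-\sum_jv_j\beta_j^\top$, where $\beta_j=\int_{F_j}x\,\varphi$. We first bound $\beta_j$.

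Write $F_j=b_jv_j+P_j$ with $P_j\subset v_j^\perp$. Let $\varphi_1$ be the one-dimensional Gaussian density and $\gamma'$ the standard Gaussian measure on $v_j^\perp$. Then $A_j=\varphi_1(b_j)\gamma'(P_j)$ and

$$\beta_j\cdot z=A_jb_j\,(v_j\cdot z)+\varphi_1(b_j)\int_{P_j}y\cdot z\,d\gamma'(y).$$

Since $A_j\le e^{-b_j^2/2}$, we have $|b_j|\le\log(e/A_j)$. By (6), $A_j|b_j|\le kA_j+e^{-k}$. The normals of $P_j$ are proportional to $v_i-(v_i\cdot v_j)v_j$ for $i\ne j$. They are linearly independent, and any $k+1$ of them lie in the span of $k+2$ normals of $P$. Lemma B.3 applied to $P_j$ therefore yields

$$|\beta_j\cdot z|\le C\big(k\ell A_j+me^{-k}\big)\|z\|_{(k+2)}.\tag{12}$$

Take $S$ from Lemma B.2 and write $Q=Q_S$. Because $E$ and $H$ are symmetric,

$$\operatorname{Tr}(EH)=\operatorname{Tr}(QEQH)+\operatorname{Tr}\big((I+Q)EQ^\perp H\big).$$

The matrix $QEQ$ has operator norm at most $\Delta$. By Lemma B.1 and (6), the first trace is in absolute value at most

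$$\Delta\,p\,\big(\mathbb E\|QX\|^2+k\big)\le C\Delta\big(k\ell p+e^{-k}\big).$$

The second trace equals $-\sum_j\beta_j\cdot z_j$, where $z_j=(I+Q)EQ^\perp v_j$. Let $u\in V_{S'}$ be a unit vector with $|S'|\le k+2$. Both $(I+Q)u$ and $Q^\perp v_j$ lie in $V_{S'\cup S\cup\{j\}}$, on which the bilinear form of $E$ has norm at most $\Delta$. Hence $\|z_j\|_{(k+2)}\le2\Delta\|Q^\perp v_j\|$. By (12) and Lemma B.2,

$$\sum_j|\beta_j\cdot z_j|\le C\Delta\Big(k\ell\sum_jA_j\|Q^\perp v_j\|+m^2e^{-k}\Big)\le C\Delta k^2\ell^2\big(p+m^2e^{-k}\big).\qquad∎$$

### B.5 Proof of Theorem 4.1

Suppose first that both covariances are non-singular and $b$ is finite. For $s\in[0,1]$, let $\Sigma_s=(1-s)\Sigma+s\hat\Sigma$ and

$$P_s=\{x:\Sigma_s^{1/2}x\le b\},\qquad p(s)=\gamma(P_s),\qquad E_s=\Sigma_s^{-1/2}(\hat\Sigma-\Sigma)\Sigma_s^{-1/2}.$$

Differentiating the density of $\mathcal N(0,\Sigma_s)$ gives

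$$p'(s)=\tfrac12\operatorname{Tr}\Big(E_s\int_{P_s}(xx^\top-I)\,d\gamma\Big).$$

The normals of $P_s$ are the normalized columns of $\Sigma_s^{1/2}$. A vector in the span of $2k+3$ of them has the form $u=\Sigma_s^{1/2}a$ with $\mathrm{nnz}(a)\le2k+3$. By (4) and $\Delta\le1/2$,

$$|u^\top E_su|\le\Delta\,a^\top\Sigma a\le2\Delta\,a^\top\Sigma_sa=2\Delta\|u\|^2.$$

Since $m^2e^{-k}\le\delta$, Lemma B.4 gives $|p'(s)|\le C\Delta k^2\ell^2(p(s)+\delta)$. Integrating the derivative of $\log(p(s)+\delta)$ proves the claim.

In general, add $\eta I$ to both covariances, which preserves (4). As $\eta\downarrow0$, both distribution functions converge at $b+v\mathbf 1$ for all but countably many $v>0$. Let $v\downarrow0$ along such values and use right-continuity. Infinite coordinates of $b$ follow by monotone limits. ∎

## C Proof of Theorem 3.1

We prove one lemma for each stage of the construction and then combine them. Define the kernels

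$$\tilde t(x,x')=\psi(x)\cdot\psi(x'),\qquad\tilde T=\sum_{r=1}^R\tilde t^{\,r},\qquad\hat T(x,x')=\phi_R(x)\cdot\phi_R(x').$$

Products and powers of kernels are entrywise.

### C.1 Truncation

**Lemma C.1.** *The kernel $T-\tilde T$ is positive semi-definite on $\mathcal X$, with diagonal entries at most $2^{1-R}$.*

*Proof.* Let $B(a)=\prod_{j\le J}(a-\lambda_j)/(a+\lambda_j)$. Iterating the identity

$$\frac1{a+a'}=\frac{2\lambda}{(a+\lambda)(a'+\lambda)}+\frac{a-\lambda}{a+\lambda}\cdot\frac{a'-\lambda}{a'+\lambda}\cdot\frac1{a+a'}$$

gives $(t-\tilde t)(x,x')=t(x,x')B(\|x\|^2)B(\|x'\|^2)$. This kernel is positive semi-definite, because $t(x,x')=\int_0^\infty(x\cdot x')e^{-u\|x\|^2}e^{-u\|x'\|^2}du$ is. By the Schur product theorem so is each $t^r-\tilde t^{\,r}$, and hence so is $T-\tilde T$.

For $a\in[\zeta,1]$, at least $R$ of the $\lambda_j$ lie in $[a/2,a]$, so $|B(a)|\le3^{-R}$. On the diagonal $t=1/2$. There we have

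$$T-\tilde T\le2^{-R}+\tfrac12\,9^{-R}\sum_{r\ge1}r2^{1-r}\le2^{1-R}.\qquad∎$$

### C.2 The inner layers

**Lemma C.2.** *For each $a\in\mathbb R^{\mathcal X}$ and $0<\Delta\le1/2$,*
$$\mathbb P\big(|a^\top(\hat T-\tilde T)a|>\Delta\,a^\top\tilde Ta\big)\le2\exp(-cW\Delta^2/R).$$
*Almost surely, $a^\top\hat Ta=0$ if and only if $a^\top\tilde Ta=0$.*

*Proof.* For $0\le r\le R$ define

$$K_r(x,x')=\sum_{i=1}^{R-r}\tilde t(x,x')^i+\tilde t(x,x')^{R-r}\,\phi_r(x)\cdot\phi_r(x'),$$

so that $K_0=\tilde T$ and $K_R=\hat T$. Condition on $G_1,\dots,G_{r-1}$ and set

$$\Xi=\sum_xa_x\big[\psi(x)\otimes(1\oplus\phi_{r-1}(x))\big]\big[\psi(x)^{\otimes(R-r)}\big]^\top.$$

With $\nu=\sum_{i=1}^{R-r}a^\top\tilde t^{\,i}a\ge0$, we have

$$a^\top K_{r-1}a=\nu+\|\Xi\|_F^2,\qquad a^\top K_ra=\nu+\|G_r\Xi\|_F^2.$$

This proves the last assertion. When these forms are non-zero, the singular value decomposition of $\Xi$ shows that the ratio of the second to the first is a convex combination of 1 and variables with law $\chi^2_W/W$.

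For $1\le|q|\le W/4$ we have $\mathbb E(\chi_W^2/W)^q\le e^{Cq^2/W}$, and $u\mapsto u^q$ is convex. Multiplying the conditional bounds over $r$,

$$\mathbb E\big(a^\top\hat Ta/a^\top\tilde Ta\big)^q\le e^{CRq^2/W}.$$

Apply Markov's inequality with $q=\pm c'W\Delta/R$ for a small constant $c'$. If this $q$ has absolute value below 1, the claimed bound is trivial for small $c$. ∎

### C.3 The last layer

We use Theorem 5.1 of Klartag and Regev (2011). It says that if a subset of the unit sphere in $\mathbb R^j$ has normalized measure $y>0$, and $y'$ is its normalized measure within a uniformly random hyperplane through the origin, then

$$\mathbb P(|y'/y-1|\ge u)\le C\exp\big(-cju/\log(2/y)\big)\qquad(0<u<1).\tag{13}$$

The next proof adapts their martingale argument to Gaussian matrices.

**Lemma C.3.** *Let $A\subset\mathbb R^D$ be a Borel set, let $\mathbf G$ be an $M\times D$ standard Gaussian matrix, and let $Y$ be the fraction of unit vectors $\theta\in\mathbb R^M$ with $\mathbf G^\top\theta\in A$. If $0<\varepsilon,\delta\le1/2$ and $M\ge C\varepsilon^{-2}\log^3(2/\delta)$, then $|Y-\gamma(A)|\le\varepsilon\gamma(A)+\delta$ with probability at least $1-\delta$.*

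*Proof.* Let $p=\gamma(A)=\mathbb EY$. If $p\le\delta^2$, use Markov's inequality. Otherwise put $L=\log(4/p)\le2\log(2/\delta)$.

For $K>M$, let $\mathbf G_K$ be a $K\times D$ standard Gaussian matrix. Let $\mathbb R^K=H_K\supset\dots\supset H_M$ be an independent uniformly random flag with $\dim H_j=j$. Let $Y_j$ be the fraction of unit vectors $\theta\in H_j$ with $\mathbf G_K^\top\theta\in A$. Then $Y_K,\dots,Y_M$ is a martingale, and $Y_M$ has the law of $Y$. As $K\to\infty$, two independent unit vectors become orthogonal, so $\mathbb EY_K^2\to p^2$. Fix $K$ such that $|\log(Y_K/p)|\le\varepsilon/4$ with probability at least $1-\delta/3$.

On the event $Y_j\ge p/2$, let $\rho_j=Y_{j-1}/Y_j-1$, and otherwise let $\rho_j=0$. Given the past, $\rho_j$ has mean zero and $|\rho_j|\le e^L$. By (13), its tail at $u<1$ is at most $Ce^{-cju/L}$. The probability that some $|\rho_j|$ exceeds $1/2$ is therefore at most $CLe^{-cM/L}\le\delta/3$.

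Let $\xi_j=\log(1+\rho_j\mathbf 1\{|\rho_j|\le1/2\})$. Given the past, $\xi_j$ has sub-exponential norm at most $CL/j$. Since $j\ge CL^2$, its conditional mean is in absolute value at most

$$Ce^{L-cj/L}+CL^2/j^2\le CL^2/j^2.$$

These bounds sum to at most $CL^2/M\le\varepsilon/8$. By the maximal Bernstein inequality for martingales, all partial sums of $\xi_K,\xi_{K-1},\dots$ lie in $[-\varepsilon/4,\varepsilon/4]$, except with probability $2\exp(-c\varepsilon^2M/L^2)\le\delta/3$.

Outside the three exceptional events, downward induction on $j$ shows that $Y_j\ge p/2$, that no truncation occurs, and that $|\log(Y_j/p)|\le\varepsilon/2$. Hence $|Y_M-p|\le\varepsilon p$. ∎

### C.4 Combining the stages

Put $\varepsilon'=\varepsilon/10$, $\delta'=\delta/(10n)$ and $m=n(n-1)$. Let $e_x$ denote the coordinate vectors of $\mathbb R^{\mathcal X}$, and set $\nu_x=e_x-\sum_i\alpha_i(x)e_{z^{(i)}}$. For a kernel $K$ define

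$$\Gamma_K(x,x')=\nu_x^\top K\nu_{x'}+\sigma^2\alpha(x)\cdot\alpha(x'),$$

where $\alpha$ is always computed from $T$. Expanding shows that $\Gamma_T$ is the exact posterior covariance.

Let $\Sigma_K$ be the covariance of the $m$ pairwise differences of a process with covariance $\Gamma_K$. Absorb $\mu$ into the thresholds $b$ that define $\mathcal E$, and let $p_K=\mathbb P(\mathcal N(0,\Sigma_K)\le b)$. Then $p_T=\mathbb P(f\in\mathcal E)$.

**From $T$ to $\tilde T$.** By Lemma C.1, a vector $Z\sim\mathcal N(0,\Sigma_T)$ can be written as $\tilde Z+Z'$, where the summands are independent centred Gaussians and $\tilde Z\sim\mathcal N(0,\Sigma_{\tilde T})$.

In the reproducing kernel Hilbert space, the posterior covariance operator is $\sigma^2(\sigma^2I+\sum_ik_i\otimes k_i)^{-1}$, where the $k_i=T(z^{(i)},\cdot)$ are unit vectors. Hence

$$\operatorname{Var}Z_j\ge v:=2\omega\sigma^2/(N+\sigma^2).$$

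Also $\sigma^2\|\alpha(x)\|^2\le\Gamma_T(x,x)\le1$, so $\|\nu_x\|_1\le1+\sqrt N/\sigma$. By Lemma C.1,

$$\operatorname{Var}Z'_j\le v':=2^{3-R}\big(1+\sqrt N/\sigma\big)^2.$$

Choose $R$ as in the theorem so that $v'\le\frac v2(\delta'/m)^2$. Then $\operatorname{Var}\tilde Z_j\ge v/2$. Conditioning on $Z'$ and bounding the density of $\tilde Z_j$, the events $Z_j\le b_j$ and $\tilde Z_j\le b_j$ differ with probability at most $\sqrt{2v'/v}\le\delta'/m$. Thus

$$|p_T-p_{\tilde T}|\le\delta'.\tag{14}$$

**From $\tilde T$ to $\hat T$.** Let $k=\lceil\log(m^2/\delta')\rceil$, $\ell=\log(em)$ and $\Delta=c\varepsilon'/(k\ell)^2$. For $a\in\mathbb R^m$, the form $a^\top\Sigma_Ka$ is the quadratic form of $K$ at a fixed vector, plus a non-negative term that does not depend on $K$. So the conclusions of Lemma C.2 also hold for the pair $\Sigma_{\hat T},\Sigma_{\tilde T}$.

Fix a support of size $\min(m,2k+3)$. Almost surely, the null vectors of $\Sigma_{\tilde T}$ with this support are null for $\Sigma_{\hat T}$. On the quotient by them, take a $1/4$-net of the $\Sigma_{\tilde T}$-unit sphere, with at most $9^{2k+3}$ points. Relative error $\Delta/2$ on the net implies relative error $\Delta$ for every vector with this support.

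There are at most $(9m)^{2k+3}$ net points over all supports. By a union bound, (4) holds for $\Sigma_{\tilde T},\Sigma_{\hat T}$ with probability at least $1-\delta'$, provided that

$$W\ge CRk\ell/\Delta^2=O\big(R\,\varepsilon^{-2}\log^{10}(n/\delta)\big).$$

On that event, Theorem 4.1 gives

$$\big|\log(p_{\hat T}+\delta')-\log(p_{\tilde T}+\delta')\big|\le\varepsilon'.\tag{15}$$

**From $\hat T$ to $\Psi$.** Condition on $G_1,\dots,G_R$ and let

$$u(x)=\Big(\sum_{x'}\nu_x(x')\phi_R(x')\Big)\oplus\big(-\sigma\alpha(x)\big)\in\mathbb R^{W+N}.$$

These vectors have Gram matrix $\Gamma_{\hat T}$. By (1), $w\cdot\Psi(x)=(\mathbf G^\top\theta)\cdot u(x)$, where $\theta=w/\sqrt M$ and $\mathbf G=\sqrt M\,[G,g^{(1)},\dots,g^{(N)}]$ is a standard Gaussian matrix. So $\hat f\in\mathcal E$ exactly when $\mathbf G^\top\theta$ lies in a fixed set of Gaussian measure $p_{\hat T}$. For $M$ as in the theorem, Lemma C.3 gives, with probability at least $1-\delta'$,

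$$|\mathbb P_w(\hat f\in\mathcal E)-p_{\hat T}|\le\varepsilon'p_{\hat T}+\delta'.\tag{16}$$

Inequalities (14)–(16) imply the stated bound, with failure probability at most $2\delta'\le\delta/n$. A union bound over the $n$ molecules gives (2). Since $\operatorname{Var}\tilde Z_j>0$, the vectors $\Psi(x)$ are almost surely distinct, so ties have probability zero.

**Runtime.** Each $G_r$ is applied to a vector with at most $J(W+1)\,\mathrm{nnz}(x)$ non-zero entries, where $J=O(R\log(2/\zeta))$. Its columns can be drawn and stored when first needed. The $R$ layers cost $O(RJW^2\,\mathrm{nnz}(x))$, which dominates the cost $O(MW)$ of applying $G$. ∎

## D Proof of Theorem 3.3

**Step 1: the features nearly preserve distances.** Consider any library $x^{(1)},\dots,x^{(n)}$ and any $\Psi,w$ with the stated guarantee. Define

$$d_{ij}=\sqrt{2-2T(x^{(i)},x^{(j)})},\qquad\lambda_{ij}=\|\Psi(x^{(i)})-\Psi(x^{(j)})\|/d_{ij}.$$

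Let $\bar F$ be the standard normal tail, and let $F_w(u)=\mathbb P(w_1\ge u)$. Put $\eta=5\varepsilon/\log n$, $u_0=\sqrt{\log n}$ and $u_1=(1+\eta)u_0$. For large $n$ we have $\delta\le\varepsilon\bar F(u_1)$.

Fix $i<j$ and $u\in\{u_0,u_1\}$. Set $\mu(x^{(i)})=0$ and $\mu(x^{(j)})=u\,d_{ij}$, and send the other values of $\mu$ to $-\infty$ along a sequence. With probability at least $1-\delta$, (2) holds for infinitely many terms of the sequence. Passing to the limit and using rotation invariance, we find that $\lambda_{ij}>0$ and

$$|F_w(u/\lambda_{ij})-\bar F(u)|\le2\varepsilon\bar F(u).\tag{17}$$

Since $n^2\delta<1$, some realization of $\Psi$ satisfies (17) for all pairs and both values of $u$.

Suppose that $\lambda_{ij}\ge(1+\eta)\lambda_{i'j'}$ for two pairs. Then $u_1/\lambda_{ij}\le u_0/\lambda_{i'j'}$, and (17) gives $(1+2\varepsilon)\bar F(u_1)\ge(1-2\varepsilon)\bar F(u_0)$. But the normal hazard rate at $u$ is at least $u$, so

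$$\frac{\bar F(u_1)}{\bar F(u_0)}\le e^{-(u_1^2-u_0^2)/2}\le e^{-5\varepsilon}<\frac{1-2\varepsilon}{1+2\varepsilon},$$

a contradiction. After rescaling, $\Psi$ therefore embeds the distances $d_{ij}$ in $\mathbb R^M$ with distortion at most $1+\eta$.

**Step 2: some library has no low-dimensional embedding.** Let $\mathsf b(n,k,\eta)$ be the number of bits needed to encode any $n$ points of the unit ball of $\mathbb R^k$ so that all squared distances can be recovered to within $\eta$. Alon and Klartag (2017, Theorem 1.1) show, for $n^{-0.49}\le\eta\le0.1$, that

$$\mathsf b(n,k,\eta)=\begin{cases}\Theta(n\eta^{-2}\log n),&\eta^{-2}\log n\le k\le n,\\[2pt]\Theta\big(nk\log\big(2+\frac{\log n}{\eta^2k}\big)\big),&\log n\le k\le\eta^{-2}\log n.\end{cases}$$

Suppose that every library of $n$ binary fingerprints has an embedding as in Step 1 into $\mathbb R^M$. Padding with zeros, we may assume $M\ge\log n$. We use these embeddings to encode arbitrary points $y_1,\dots,y_n$ of the unit ball of $\mathbb R^n$.

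Give each $y_i$ one private coordinate to make it a unit vector $y_i'$. This leaves the inner products of different points unchanged. Let $\theta_{ij}$ be the angle between $y_i'$ and $y_j'$. Draw standard Gaussian vectors $g_1,\dots,g_K$, and let $x^{(i)}$ be the indicator of the set $\{(l,\operatorname{sign}(g_l\cdot y_i')):l\le K\}$ together with one private element. As $K\to\infty$, almost surely,

$$T(x^{(i)},x^{(j)})\to\frac{\pi-\theta_{ij}}{\pi+\theta_{ij}}.$$

Fix a realization in which all these approximations hold to within $\eta$.

Embed this library in $\mathbb R^M$, translate and halve it so that it lies in the unit ball, and encode it with $\mathsf b(n,M,\eta)$ bits. This determines every $T(x^{(i)},x^{(j)})$ to within $O(\eta)$. The function $T\mapsto\cos\big(\pi\frac{1-T}{1+T}\big)$ is Lipschitz on $[0,1]$, so the code also determines every $y_i\cdot y_j$ with $i\ne j$ to within $O(\eta)$. Storing the norms $\|y_i\|$ to accuracy $\eta$ takes $O(n\log n)$ more bits. Hence

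$$\mathsf b(n,n,C\eta)\le\mathsf b(n,M,\eta)+O(n\log n).$$

For large $n$, both $\eta$ and $C\eta$ lie in the permitted range. Write $M=\vartheta\,\eta^{-2}\log n$. If $\vartheta\le1$, the last inequality gives $c\le\vartheta\log(2+1/\vartheta)+C\eta^2$. Since $\eta\to0$, the number $\vartheta$ is bounded below by a positive constant. Some library therefore requires

$$M=\Omega(\eta^{-2}\log n)=\Omega(\varepsilon^{-2}\log^3n).\qquad∎$$
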